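# Two-Sided Delay Bounds for Persistent ARQ under Decoding and Feedback Latencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latency guarantees on a slotted wireless link are stated through the delay violation probability (DVP). For Automatic Repeat reQuest (ARQ) with a round-trip time of $R$ slots, Moothedath et al. bounded the DVP using the wait delay of a link with immediate feedback. We sharpen their bound in the same model: Bernoulli arrivals, independent errors with probability $p$, unlimited retransmissions and a stable, unlimited queue. The new explicit bound is strictly smaller whenever theirs is not exact. As $p\to0$, its relative error is $O(p\log(1/p))$, uniformly in the load, in $R$ and in the delay target. The worst-case relative error of the earlier bound is at least of order $\sqrt p$. For waits of at least $R$ slots, we show that the immediate feedback tail is too large by a factor exponential in $R$, and we determine this factor to within $(1+p)/(1-p)$. For shorter waits we find the exact exponential order. An upper bound for Hybrid ARQ (HARQ) follows when the link is stable at its first-attempt error rate and later attempts are no less reliable.

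## I. Introduction

Industrial control and similar 5G services need almost every packet to be delivered before a deadline. Links meet this requirement by retransmitting failed packets. Since decoding and feedback take several slots, the transmitter sends other packets in the meantime, and several ARQ processes run in parallel.

These processes interact through the queue. A retransmission takes a slot from a waiting packet, and whether one is due depends on the use of the link one round trip earlier. The queue length alone is therefore not a Markov chain. In this work, we quantify the effect of this memory on the DVP.

### A. Related Work

The queueing analysis of selective repeat ARQ goes back to Konheim [3] and to Anagnostou and Protonotarios [4]. Badia, Rossi and Zorzi [5] computed delay statistics over Markov channels with delayed feedback. Exact models of this kind record the outcomes of a whole round trip, so their size is exponential in $R$. The "ideal" approximation, used in [4] and by Kim and Krunz [6], avoids this cost by decoupling the queue from past transmissions.

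The closest work is that of Moothedath, Seo, Petreska, Kloiber and Gross [1]. Their Theorem 1 combines the exact service delay with the wait delay under immediate feedback. Its derivation models the queue length as a one-dimensional Markov chain, and its tightness is assessed by simulation. Seo et al. [2] extend the HARQ analysis of [1] to periodic control signalling. In both works, the wait delay bound does not depend on $R$, and no matching lower bound is given.

Our tools are classical: the monotone construction of Loynes [7], the inequality of Harris [8], the reflection principle and exponential changes of measure. Lemma 1 is a decomposition of the Fuhrmann–Cooper type [9]. The symmetry used in Lemma 2 is a stationarity identity in the spirit of Kac [10]. The cut-off in (11) is analogous to the one in the large deviations of departure processes [11].

### B. Contributions

For stable persistent ARQ with Bernoulli arrivals, independent errors and an unlimited buffer, we prove the following.

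1. From one round trip onwards, the wait delay tail is exactly geometric. It equals the tail used in [1] times a factor between $\frac{1-p}{1+p}\kappa^{R-1}$ and $\kappa^{R-1}$, for an explicit $\kappa<1$.
2. For fixed arrival and error rates, we determine the probability of waiting at least $n$ slots up to a factor $e^{O(\sqrt n)}$, uniformly in $R$.
3. We obtain a DVP bound that improves [1, Theorem 1]. For $p\le1/e$, its relative error is at most $2p\ln(1/p)/(1-p)$ for every load, round-trip time and delay target.

The exponential gain concerns the wait delay and the part of the DVP caused by queueing. The part caused by the service delay alone is already exact in [1].

Section II gives the model. Section III treats the queue, the wait delay and the DVP of ARQ in turn. Section IV transfers the upper bound to HARQ, Section V gives numerical values, and Section VI concludes.

## II. System Model and Problem Statement

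### A. System Model

We use the ARQ model of [1]. A packet arrives at the start of each slot with probability $f$, and a slot of length $T$ carries at most one transmission. Each transmission fails with probability $p$. Decoding takes $\zeta$ slots and feedback takes $\delta$ slots, both non-negative integers. A packet that fails in slot $k$ is sent again, with priority, in slot $k+R$, where $R=1+\zeta+\delta$. First transmissions follow the order of arrival. The buffer and the number of attempts are unlimited.

We assume $f,p>0$ and $f+p<1$, and write
$$f'=1-f,\quad p'=1-p,\quad \rho=\frac f{p'},\quad \theta=\frac p{f'},\quad r=\rho\theta,\quad \gamma=\frac{1-p}{1+p}.$$

Let $A_k\sim\mathrm{Ber}(f)$ and $F_k\sim\mathrm{Ber}(p)$, $k\in\mathbb Z$, be independent. The variables of the model are as follows.

| Symbol | Meaning |
|---|---|
| $A_k$ | Indicator of an arrival in slot $k$ |
| $F_k$ | Indicator that the transmission in slot $k-R$, if any, failed |
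| $U_k$ | Indicator that slot $k$ is used |
| $B_k$ | Indicator that slot $k$ carries a retransmission |
| $X_k$ | Number of packets awaiting a first transmission just before slot $k$ |

They satisfy
$$B_k=F_kU_{k-R},\qquad U_k=\mathbf 1\{X_k+A_k+B_k>0\},\qquad X_{k+1}=X_k+A_k+B_k-U_k. \tag{1}$$
Since $X_{k+1}=(X_k+A_k+B_k-1)^+$, the recursion is monotone. The steady state is the increasing limit obtained by starting empty ever further in the past [7]. It is dominated by the queue with $B_k=F_k$, so $\mathbb EX_k<\infty$. Taking means in (1) gives $\mathbb EU_k=\rho$.

In the steady state, $(B_k,U_k,X_{k+1})$ is a non-decreasing function of $(A_j,F_j)_{j\le k}$. We can therefore use *Harris' inequality* [8]: bounded non-decreasing functions of independent random variables have non-negative covariance.

We write $A[i,j]=\sum_{k=i}^jA_k$, and likewise for $B$ and $U$. The symbols $\mathbb P^0$ and $\mathbb E^0$ denote conditioning on $U_0=0$. In Section III, the constants $C$ and those implied by $O(\cdot)$ depend only on $f$ and $p$.

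Let $W_k$ be the number of consecutive slots $k,k+1,\dots$ that carry packets which arrived before slot $k$. A packet arriving in slot $k$ is first sent in slot $k+W_k$. Arrivals from slot $k$ onwards affect neither $W_k$ nor $B_j$ for $j\le k+W_k$. Hence the wait delay $D_{\rm w}$ has the law of $W_0$. For $1\le n\le R$,
$$\{W_k\ge n\}=\{X_k+B[k,k+n-1]\ge n\}. \tag{2}$$

### B. Problem Statement

A packet decoded at attempt $i$ has service delay $D_{\rm s}=iR-\delta$. Its attempts use variables $F_j$ indexed after its first transmission, so $D_{\rm s}$ is independent of $D_{\rm w}$. The DVP for a target $d$ is $\mathcal D(d)=\mathbb P(D_{\rm w}+D_{\rm s}>d/T)$.

Define integers $k_d$ and $n_d$ by
$$\lfloor d/T\rfloor+\delta+1=k_dR+n_d,\qquad 1\le n_d\le R .$$
Thus $k_d$ attempts fit within the target. We assume $k_d\ge1$, as otherwise $\mathcal D(d)=1$. Conditioning on the number of attempts,
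$$\mathcal D(d)=p^{k_d}+\sum_{i=1}^{k_d}p'p^{i-1}\,\mathbb P\big(D_{\rm w}\ge n_d+(k_d-i)R\big). \tag{3}$$

Write
$$\mathbb P(D_{\rm w}\ge n)=c_n\theta^n .$$
The bound of [1, Theorem 1] is (3) with every $c_n$ replaced by $\rho$:
$$\mathcal D_0(d)=p^{k_d}+f\theta^{n_d}\,\frac{p^{k_d}-\theta^{k_dR}}{p-\theta^R}. \tag{4}$$
Such quotients are read by continuity when $p=\theta^R$. Our task is to bound $c_n$ from both sides.

## III. ARQ: Independent Retransmissions

### A. Queueing Model

Put $a(x)=f'+fx$ and $\varphi(x)=p'+px$. For $x\ge1$, define
$$\Lambda(x)=\prod_{m\ge0}\big(1+fp^m(x-1)\big)=a(x)\Lambda(\varphi(x)).$$
The derivatives of $\ln a$, $\ln\varphi$ and $\ln\Lambda$ with respect to $\ln x$ are
$$\alpha(x)=\frac{fx}{a(x)},\qquad \beta(x)=\frac{px}{\varphi(x)},\qquad \lambda(x)=\sum_{m\ge0}\frac{fp^mx}{1+fp^m(x-1)}.$$
All three are strictly increasing, and
$$\lambda(x)=\alpha(x)+\beta(x)\lambda(\varphi(x)). \tag{5}$$
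At $x=1/r$ we have $a=1/\theta$, $\varphi=1/\rho$, $\alpha=p'$ and $\beta=f'$. The constant that governs the dependence on $R$ is
$$\kappa=\rho\,\Lambda(1/\rho)=\rho\prod_{m\ge0}\big(1+(1-f-p)p^m\big)\le\rho e^{1-\rho}<1. \tag{6}$$

Let $N_k=X_k+B[k,k+R-1]$, the number of packets that still need a transmission. Let
$$I(z)=\mathbb E^0z^{B[1,R-1]},\qquad G(z)=\frac{1-r}{1-rz}=\frac{1-\rho}{1-\rho\varphi(z)}.$$

**Lemma 1.** *For $0<z<1/r$, we have $\mathbb Ez^{N_0}=G(z)I(z)$. Moreover, $c_R=\rho^RI(1/r)$.*

*Proof.* By (1), $N_1=N_0+A_0-U_0(1-F_R)$. Take $0<z<1$. Averaging $z^{-U_0(1-F_R)}$ over $F_R$ gives $(\varphi(z)/z)^{U_0}$. Also, $A_0$ is independent of $N_0$, and $N_0+A_0=B[1,R-1]$ when $U_0=0$. Stationarity gives
$$\big(z-a(z)\varphi(z)\big)\,\mathbb Ez^{N_0}=(1-\rho)\big(z-\varphi(z)\big)I(z).$$
Here $z-\varphi=p'(z-1)$ and $z-a\varphi=p'(z-1)(1-\rho\varphi)$, so $\mathbb Ez^{N_0}=G(z)I(z)$.

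Thus $N_0$ is distributed as a sum of two independent variables. One is at least $j$ with probability $r^j$. The other has generating function $I$ and is at most $R-1$. The identity therefore extends to $z<1/r$, and (2) gives $\mathbb P(D_{\rm w}\ge R)=\mathbb P(N_0\ge R)=r^RI(1/r)$. ∎

The next lemma estimates $I(1/r)$ without solving the underlying Markov chain. We write $H_l(x)=\mathbb Ex^{U[1,l]}$.

**Lemma 2.** *For every $R\ge1$,*
$$\gamma\,\rho\kappa^{R-1}\le c_R\le\rho\kappa^{R-1}.$$

*Proof. Upper bound.* Let $z>1$ and $x=\varphi(z)$. Averaging over $F_1,\dots,F_{R-1}$ gives $I(z)=\mathbb E^0x^{U[1-R,-1]}$. Since $(x-1)\mathbf 1\{U_0=0\}=x-x^{U_0}$, stationarity shows that
$$\mathbb E\big[x^{U[1-R,-1]};U_0=0\big]=\frac{xH_{R-1}(x)-H_R(x)}{x-1}=\mathbb E\big[x^{U[1,R-1]};U_0=0\big].$$
So the window before an idle slot may be replaced by the window after it.

Under $\mathbb P^0$ we have $X_1=0$, and hence $U[1,R-1]\le A[1,R-1]+B[1,R-1]$. The last two sums are independent. Therefore
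$$I(z)=\mathbb E^0x^{U[1,R-1]}\le a(x)^{R-1}I(x). \tag{7}$$
The iterates of $\varphi$ tend to $1$, so iterating (7) gives $I(z)\le\Lambda(\varphi(z))^{R-1}$. Take $z=1/r$ and apply Lemma 1.

*Lower bound.* Let $x_0=1/\rho$ and $x_{m+1}=\varphi(x_m)$, a decreasing sequence with limit $1$. Block $m$ consists of the slots $1-(m+1)R,\dots,-mR$. Let $Y_m$ and $V_m$ be the sums of $A_k+B_k$ and of $U_k$ over this block, and let $Q_m=X_{1-mR}$. By (1), $Y_m=V_m+Q_m-Q_{m+1}$.

Fix $J\ge1$. Define $\tilde{\mathbb P}$ by giving $A_k$ and $F_k$ the means $\alpha(x_m)$ and $\beta(x_m)$ in each block $m<J$. Consider the inputs before these blocks together with the pairs $(A_k,B_k)$ inside them. Their likelihood ratio $d\mathbb P/d\tilde{\mathbb P}$ is
$$\mathcal L=\prod_{m<J}a(x_m)^R\,x_m^{-Y_m}\,x_{m+1}^{V_{m+1}}.$$
If $U_0=0$, then $Q_0=0$ and
$$x_0^{V_0}\mathcal L=\Big(\prod_{m<J}a(x_m)^R\Big)\,x_J^{V_J}\,x_{J-1}^{Q_J}\prod_{m=1}^{J-1}\Big(\frac{x_{m-1}}{x_m}\Big)^{Q_m}\ge\prod_{m<J}a(x_m)^R .$$
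Hence
$$(1-\rho)I(1/r)=\mathbb E\big[x_0^{V_0};U_0=0\big]\ge\tilde{\mathbb P}(U_0=0)\prod_{m<J}a(x_m)^R. \tag{8}$$

Under $\tilde{\mathbb P}$, the input means are non-decreasing in time up to slot $0$. The variables $X_{k+1}$ and $X_k$ are the same monotone function of input sequences shifted by one slot. Thus $\tilde{\mathbb E}X_k\le\tilde{\mathbb E}X_{k+1}<\infty$ for $k\le0$. Taking means in (1),
$$\tilde{\mathbb E}U_{-mR}\le\alpha(x_m)+\beta(x_m)\,\tilde{\mathbb E}U_{-(m+1)R},\qquad 0\le m<J.$$
Comparison with (5) gives $\tilde{\mathbb E}U_0\le\lambda(x_0)+\beta(x_0)^J$. Letting $J\to\infty$ in (8), we get
$$(1-\rho)I(1/r)\ge\big(1-\lambda(1/\rho)\big)\Lambda(1/\rho)^R.$$

Finally, put $\varepsilon=1-f-p=p'(1-\rho)$. Then $\lambda(1/\rho)=\sum_mp'p^m/(1+\varepsilon p^m)$, and each denominator is at most $\Lambda(1/\rho)$. So
$$1-\lambda(1/\rho)=\sum_{m\ge0}\frac{p'\varepsilon p^{2m}}{1+\varepsilon p^m}\ge\frac{\gamma(1-\rho)}{\Lambda(1/\rho)}. \tag{9}$$
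It follows that $I(1/r)\ge\gamma\Lambda(1/\rho)^{R-1}$, and Lemma 1 completes the proof. ∎

### B. Wait Delay

We first relate consecutive tail probabilities by an exact identity.

**Lemma 3.** *For every $n\ge0$,*
$$\mathbb P(W_0\ge n+1)=\theta\,\mathbb P(W_0\ge n,\ U_{n-R}=1).$$
*Consequently $c_1=\rho$, $\ \rho c_n\le c_{n+1}\le c_n$ for $n\ge1$, and $c_n=c_R$ for $n\ge R$.*

*Proof.* Let $w_n=\mathbb P(W_0\ge n)$ and $b_n=\mathbb P(W_0\ge n,B_n=1)$. On the latter event, slot $n$ also carries an earlier packet, so $b_n=\mathbb P(W_0\ge n+1,B_n=1)$. For $n\ge1$, split the event $\{W_1\ge n\}$ into three parts.

- The part with $B_n=1$ has probability $b_{n-1}$, by stationarity.
- If $B_n=0$ and $A_0=0$, slot $n$ carries the first transmission of a packet that was already waiting in slot $0$. This part is $\{W_0\ge n+1,B_n=0,A_0=0\}$, with probability $f'(w_{n+1}-b_n)$.
- If $B_n=0$ and $A_0=1$, the order of service shows that the packet of slot $0$ is not sent before slot $n$. This part is $\{W_0\ge n,B_n=0,A_0=1\}$, with probability $f(w_n-b_n)$.

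Adding the parts gives $f'w_n-b_{n-1}=f'w_{n+1}-b_n$. This quantity is constant in $n$ and tends to zero, since $W_0$ is finite. Hence $f'w_{n+1}=b_n$ for all $n\ge0$. Now $B_n=F_nU_{n-R}$, and $F_n$ is independent of all slots before $n$. This proves the identity.

The case $n=0$ gives $c_1=\rho$, and $c_{n+1}\le c_n$ is immediate. For $n\ge R$, the event $W_0\ge n$ implies $U_{n-R}=1$, so $c_{n+1}=c_n$. For $n<R$, (2) and Harris' inequality give $c_{n+1}\ge\rho c_n$. ∎

In particular $c_n\le\rho$, which proves the bound (4) for the exact dynamics (1). Lemmas 2 and 3 determine $c_n$ to within the factor $\gamma$ for all $n\ge R$.

For shorter waits, let $1\le m<R$. Lemma 3 and a time shift give $c_m-c_{m+1}=\theta^{-m}\mathbb P(U_0=0,W_{R-m}\ge m)$. Solving the recursion for $X_{R-m}$ from $X_1=0$ and using (2), we obtain
$$c_m-c_{m+1}=(1-\rho)\theta^{-m}\,\mathbb P^0(E_m),\qquad E_m=\bigcup_{L=m}^{R-1}\big\{A[R-L,R-m-1]+B[R-L,R-1]\ge L\big\}. \tag{10}$$

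We estimate (10) in two ways. The first is accurate for small $p$. With $t=R-1$ and independent binomial variables, define
$$h_m(b)=\mathbb P\big(\mathrm{Bin}(t-m,f)+\mathrm{Bin}(t,b)\ge t\big)+\Big(\frac b{f'}\Big)^m\mathbb P\big(\mathrm{Bin}(t,f)+\mathrm{Bin}(t-m,b)<t-m\big),$$
$$\hat c_n=\rho-(1-\rho)\sum_{m=1}^{n-1}\theta^{-m}h_m(fp).$$

**Lemma 4.** *For $1\le n\le R$,*
$$0\le\hat c_n-c_n\le(1-\rho)\sum_{m=1}^{n-1}(1-f^m).$$
*Also, $\hat c_2\to\rho-(1-\rho)f$ as $R\to\infty$.*

*Proof.* Suppose first that $B_1,\dots,B_t$ are replaced by i.i.d. $\mathrm{Ber}(b)$ variables, independent of the arrivals. Read the slots backwards. Then $E_m$ says that a walk $S$ with steps $A_k+B_k-1$ reaches an independent level $J\sim\mathrm{Bin}(m,1-b)$ within $t-m$ steps.

The walk moves up with probability $fb$ and down with probability $f'(1-b)$. Let $\sigma$ be the ratio of the first to the second. By reflection, it reaches level $j\ge0$ with probability
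$$\mathbb P(S_{t-m}\ge j)+\sigma^j\,\mathbb P(S_{t-m}<-j).$$
Since $\sigma^j\mathbb P(J=j)=(b/f')^m\mathbb P(\mathrm{Bin}(m,f)=j)$, the probability of $E_m$ is $h_m(b)$.

A first-passage path to $j$ has $j$ more up-steps than down-steps. So $(f'/b)^mh_m(b)$ is the probability that the walk with up and down probabilities exchanged reaches an independent $\mathrm{Bin}(m,f)$ level within $t-m$ steps. This probability is non-increasing in $b$. Therefore
$$h_m(p)\le\theta^m,\qquad h_m(fp)\ge f^mh_m(p).$$
For $b\le p$ the exchanged walk has drift $f'-b>0$. Hence $h_1(fp)\to f\theta$ as $R\to\infty$, which proves the last claim.

By (10), it remains to show that $h_m(fp)\le\mathbb P^0(E_m)\le h_m(p)$. The event $E_m$ is increasing in $B$, so the upper bound follows from $B_k\le F_k$.

For the lower bound, take independent $\mathrm{Ber}(f)$ variables $\hat A_j,\check A_j$ for $1-R\le j\le-1$. Set $A_j=\hat A_j$ if $X_j+B_j=0$, and $A_j=\check A_j$ otherwise. This leaves the law of the system unchanged, and $U_j\ge\hat A_j$. If $X_j+B_j=0$, then $X_{j+1}=0$ whatever $A_j$ is, and $U_j$ next enters (1) in slot $j+R\ge1$. So $U_0$ does not depend on the $\hat A_j$. Under $\mathbb P^0$, the variables $F_k\hat A_{k-R}\le B_k$, $1\le k\le t$, are thus i.i.d. $\mathrm{Ber}(fp)$ and independent of the arrivals after slot $0$. ∎

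The second estimate of (10) captures the exponential order. By (9), $\lambda(1/\rho)<1$. The first term of the series for $\lambda(1/\rho)$ is $p'/(f'+p')$. More precisely, all its denominators are at most $f'+p'$, so $\lambda(1/\rho)\ge1/(f'+p')$. Then (5) and $f'>p$ give
$$\lambda(1/r)\ge p'+\frac{f'}{f'+p'}>1.$$
So $\lambda(x_c)=1$ for a unique $x_c\in(1/\rho,1/r)$. For $z\ge1/r$, define
$$\xi(z)=\min\{\varphi(z),x_c\},\qquad \tau(z)=\frac{\varphi(z)\,\Lambda(\xi(z))}{z\,\xi(z)},\qquad \psi(z)=a(z)\tau(z). \tag{11}$$
Then $\tau(1/r)=\kappa\theta$ and $\psi(1/r)=\kappa$. Differentiating,
$$\frac{d\ln\tau}{d\ln z}=\beta(z)\lambda(\xi(z))-1\in(-1,0),\qquad \mu(z):=\frac{d\ln\psi}{d\ln z}=\alpha(z)+\beta(z)\lambda(\xi(z))-1. \tag{12}$$
The function $\mu$ is increasing, and $\mu(1/r)=\lambda(1/r)-1>0$. Hence $\psi(z_*)=1$ for a unique $z_*>1/r$. Set
$$\theta_*=\frac1{a(z_*)}=\tau(z_*)<\kappa\theta .$$
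For $1\le x<1/r$ and $1/r\le z<z_*$, set
$$K(x)=\prod_{m\ge0}G\big(1+p^m(x-1)\big),\qquad \Gamma(z)=\frac{(1-\rho)K(\xi(z))}{(1-\kappa)(1-\psi(z))}.$$

**Lemma 5.** *For all $n,R\ge1$ and $z\in[1/r,z_*)$,*
$$\mathbb P(D_{\rm w}\ge n)\le\rho\kappa^{R-1}\theta^n+\Gamma(z)\tau(z)^n.$$
*Moreover, $\inf_z\Gamma(z)\tau(z)^n\le Cn\theta_*^n$.*

*Proof.* We first show that
$$H_l(x)\le K(x)\Lambda(x)^l,\qquad 0\le l<R,\quad 1\le x<1/r. \tag{13}$$
Let $K_0(x)=\max_{0\le l<R}H_l(x)/\Lambda(x)^l$ and $y=\varphi(x)$. For $l<R$, Harris' inequality gives
$$\mathbb E^0x^{B[1,l]}=\mathbb E^0y^{U[1-R,\,l-R]}\le H_l(y)\le K_0(y)\Lambda(y)^l.$$
Put $Z_l=\mathbb Ex^{X_0+B[0,l-1]}$ for $0\le l\le R$, which is finite by Lemma 1. For $l<R$, the identity $X_1+B[1,l]=X_0+B[0,l]+A_0-U_0$ gives
$$Z_l=\frac{a(x)}xZ_{l+1}+(1-\rho)\Big(1-\frac1x\Big)\mathbb E^0x^{B[1,l]}.$$

We claim that $Z_l\le G(x)K_0(y)\Lambda(y)^l$. For $l=R$ this follows from Lemma 1. Downward induction on $l$ requires
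$$G(x)\frac{\Lambda(x)}x+(1-\rho)\Big(1-\frac1x\Big)\le G(x),\qquad\text{that is,}\qquad \frac{\Lambda(x)-1}{x-1}\le\rho\varphi(x).$$
The left side of the last inequality is a power series in $x-1$ with non-negative coefficients, so it is convex. The right side is linear. Both equal $\rho$ at $x=1$. At $x=1/r$ the right side is $1$, and the left side is smaller because $\Lambda(1/r)=\kappa/r$. The claim follows.

Since $U[0,l-1]\le X_0+B[0,l-1]+A[0,l-1]$, we have $H_l(x)\le a(x)^lZ_l$. Thus $K_0(x)\le G(x)K_0(\varphi(x))$. Iterating, and using $K_0(x)\to1$ as $x\to1$, proves (13).

Now let $\xi=\xi(z)$ and $L<R$. By Harris' inequality, $U[1,L]\le L$ and (13),
$$\mathbb E^0z^{B[R-L,R-1]}\le H_L(\varphi(z))\le\Big(\frac{\varphi(z)}\xi\Big)^LH_L(\xi)\le K(\xi)\big(z\tau(z)\big)^L.$$
Applying Markov's inequality to each event of the union in (10),
$$\mathbb P^0(E_m)\le K(\xi)\sum_{L\ge m}a(z)^{L-m}\tau(z)^L=\frac{K(\xi)\tau(z)^m}{1-\psi(z)}.$$
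Sum (10) over $m\ge n$, and use $\tau(z)/\theta\le\kappa$ with Lemmas 2 and 3. This gives the first assertion.

For the second, take $z=z_*-(z_*-1/r)/n$. By (12), $1-\psi(z)\ge1/(Cn)$ and $\tau(z)^n\le(z_*/z)^n\theta_*^n\le C\theta_*^n$. Also $K(\xi)\le K(x_c)$. ∎

The rate $\theta_*$ cannot be improved.

**Lemma 6.** *For all $n,R\ge1$, we have $\mathbb P(D_{\rm w}\ge n)\ge\theta_*^n\,e^{-C\sqrt n}$.*

*Proof.* Write $\alpha_*,\beta_*,\mu_*$ for the values of $\alpha,\beta,\mu$ at $z_*$. Note that $0<\mu_*<\alpha_*$.

*Step 1: a smaller system.* Let $n\le L\le R$. For $0\le m\le L$, block $m$ now consists of the slots $i-mR$ with $1\le i\le L$. These blocks are disjoint. Put $V_{L+1}\equiv0$. For $m=L,\dots,0$ and $0\le j\le L$, define
$$Y_m(j)=\sum_{i=1}^j\Big(A_{i-mR}+F_{i-mR}\big[V_{m+1}(i)-V_{m+1}(i-1)\big]\Big),\qquad V_m(j)=\min_{0\le i\le j}\{Y_m(i)+j-i\}.$$
In $Y_0$, we omit the arrivals of the last $n$ slots.

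The function $V_m$ counts the transmissions of a queue that starts block $m$ empty and has cumulative input $Y_m$. By monotonicity and induction over the blocks, its increments are at most $U_{i-mR}$. So $Y_0(L)\ge L$ implies $A[1,L-n]+B[1,L]\ge L$. By (1) and (2), this implies $W_{L-n+1}\ge n$.

*Step 2: a change of measure.* Let $x_0=z_*$, $x_1=\xi(z_*)$ and $x_{m+1}=\varphi(x_m)$ for $m\ge1$. Under $\tilde{\mathbb P}$, the variables $A_k$ and $F_k$ used in block $m$ have means $\alpha(x_m)$ and $\beta(x_m)$. Put
$$\Delta_m=\max_{j\le L}|Y_m(j)-\lambda(x_m)j|\quad(1\le m\le L),\qquad \Delta_{L+1}=L.$$
For $m\ge1$ we have $\lambda(x_m)\le1$, so $|V_m(j)-\lambda(x_m)j|\le\Delta_m$.

By (5), for $1\le m\le L$, the process $Y_m(j)-\lambda(x_m)j$ equals $\beta(x_m)\big(V_{m+1}(j)-\lambda(x_{m+1})j\big)$ plus a martingale given the earlier blocks. The martingale increments have variance at most $1/2$. Doob's inequality gives $\tilde{\mathbb E}\Delta_m\le\sqrt{2L}+\beta_*\tilde{\mathbb E}\Delta_{m+1}$, and so
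$$\tilde{\mathbb E}\Delta_m\le\frac{\sqrt{2L}}{1-\beta_*}+L\beta_*^{L+1-m}.$$
Similarly, $\Delta_0=|Y_0(L)-L-(\mu_*L-\alpha_*n)|$ satisfies $\tilde{\mathbb E}\Delta_0\le\sqrt L+\tilde{\mathbb E}\Delta_1$. Since $p\le\beta_*<1$, there is a constant $C_1=C_1(f,p)$ such that
$$\Xi=\Delta_0+\sum_{m=1}^Lp^{m-1}\Delta_m\qquad\text{satisfies}\qquad\tilde{\mathbb E}\,\Xi\le C_1\sqrt L .$$

From now on, let $L$ be the least positive integer with $\mu_*L-\alpha_*n\ge2C_1\sqrt L$. Then $L\ge n$ and $\mu_*L=\alpha_*n+O(\sqrt n)$.

*Step 3: the case $L\le R$.* The event $\{\Xi\le2C_1\sqrt L\}$ has $\tilde{\mathbb P}$-probability at least $1/2$. On it, $L\le Y_0(L)\le L+O(\sqrt n)$. Abbreviate $Y_m=Y_m(L)$ and $V_m=V_m(L)$. As in Lemma 2, the likelihood ratio of the arrivals and retransmissions of the smaller system is
$$a(z_*)^{L-n}\,z_*^{-Y_0}\Big(\frac{\varphi(z_*)}{x_1}\Big)^{V_1}\prod_{m=1}^La(x_m)^L\,x_m^{V_m-Y_m}.$$
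We bound its factors as follows.

- Either $x_1=\varphi(z_*)$, or $\lambda(x_1)=1$ and $V_1\ge L-\Delta_1$.
- For $m\ge1$, $Y_m-V_m\le2\Delta_m$ and $\ln x_m\le p^{m-1}(x_1-1)$.
- $\prod_{m=1}^La(x_m)^L=\Lambda(x_1)^L/\Lambda(x_{L+1})^L$, and the denominator is $e^{O(Lp^L)}=O(1)$.

On the event above, the ratio is therefore at least $\theta_*^n\psi(z_*)^Le^{-O(\sqrt n)}=\theta_*^ne^{-O(\sqrt n)}$. Step 1 gives the claim.

*Step 4: the case $L>R$.* By (12), $\mu/\alpha=1-(1-\beta\lambda(\xi))/\alpha$ is increasing in $z$. Hence
$$\ln\frac1\kappa=\int_{1/r}^{z_*}\mu(z)\frac{dz}z\le\frac{\mu_*}{\alpha_*}\int_{1/r}^{z_*}\alpha(z)\frac{dz}z=\frac{\mu_*}{\alpha_*}\ln\frac\theta{\theta_*}.$$
Since $R\mu_*/\alpha_*\le n+O(\sqrt n)$, we get $\kappa^R\theta^n\ge\theta_*^ne^{-O(\sqrt n)}$. Lemmas 2 and 3 give $\mathbb P(D_{\rm w}\ge n)\ge\gamma\rho\kappa^R\theta^n$, which finishes the proof. ∎

Together, Lemmas 2, 3, 5 and 6 show that, uniformly in $R$,
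$$\mathbb P(D_{\rm w}\ge n)=\max\{\theta_*^n,\ \kappa^R\theta^n\}\,e^{O(\sqrt n)}. \tag{14}$$

### C. Delay Violation Probability

Put $\bar c_n=\rho\kappa^{R-1}$ for $n\ge R$, and
$$\bar c_n=\min\Big\{\hat c_n,\ \ \rho\kappa^{R-1}+\inf_{1/r\le z<z_*}\Gamma(z)\big(\tau(z)/\theta\big)^n\Big\},\qquad 1\le n<R.$$
By Lemmas 2–5, $c_n\le\bar c_n\le\rho$ for all $n\ge1$.

**Theorem 1.** *Consider the ARQ model of Section II with $f,p>0$, $f+p<1$ and any $R\ge1$. Let $d$ be a target with $k_d\ge1$, and let*
$$\overline{\mathcal D}(d)=p^{k_d}+p'p^{k_d-1}\theta^{n_d}\,\bar c_{n_d}+\kappa^{R-1}f\theta^{n_d+R}\,\frac{p^{k_d-1}-\theta^{(k_d-1)R}}{p-\theta^R}.$$

*(a) We have $\mathcal D(d)\le\overline{\mathcal D}(d)\le\mathcal D_0(d)$. The second inequality is strict unless $R=1$ or $k_d=n_d=1$. In those cases all three quantities coincide.*

*(b) If $p\le1/e$, then for all $f$, $R$ and $d$,*
$$\mathcal D(d)\ge(1-\epsilon_p)\,\overline{\mathcal D}(d),\qquad \epsilon_p=\frac{2p\ln(1/p)}{1-p}.$$
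*If also $f\le1-2p$, then $\epsilon_p$ may be replaced by $9p/4$. In contrast,*
$$\sup_{f,R,d}\Big(1-\frac{\mathcal D(d)}{\mathcal D_0(d)}\Big)\ge\frac{\sqrt p\,(1-\sqrt p)^2}2 .$$

*(c) For a constant $C=C(f,p)$, the queueing terms satisfy*
$$\frac{\overline{\mathcal D}(d)-p^{k_d}}{\mathcal D(d)-p^{k_d}}\le e^{C\sqrt{n_d}},\qquad\qquad \frac{\mathcal D_0(d)-p^{k_d}}{\mathcal D(d)-p^{k_d}}\ge\frac{\kappa^{-n_d}}C .$$
*If $n_d\in\{1,R\}$, the first ratio is at most $(1+p)/(1-p)$.*

*Proof.* Write $k=k_d$ and $n=n_d$.

(a) Replace each $c_j$ in (3) by $\bar c_j$. The terms with $i<k$ have $j>R$ and form a geometric sum, so the result is $\overline{\mathcal D}(d)$. Both inequalities follow from $c_j\le\bar c_j\le\rho$. If $R\ge2$ and $j\ge2$, then $\bar c_j<\rho$, because $\kappa<1$ and $h_1(fp)>0$. If $R=1$ or $j=1$, then $c_j=\rho$ by Lemma 3.

(b) By Lemmas 2 and 3, a term of $\overline{\mathcal D}(d)$ with $j\ge R$ exceeds its true value by at most the fraction $1-\gamma\le2p$ of itself. A term with $j=1$ is exact.

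There remains the term $i=k$ when $2\le n<R$. Let $e_k$ be its excess, and put $s=n-1$. Use Lemma 4, the bound $1-f^m\le\min\{1,mf'\}$ and the identity $p'(1-\rho)=f'(1-\theta)$. They give
$$e_k=p'p^{k-1}\theta^n(\bar c_n-c_n)\le p^k(1-\theta)\,s\,\theta^s\min\{1,sf'\}.$$
Let $\ell=\ln(1/p)\ge1$ and $y=s(1-\theta)$. There are three cases.

- If $\theta\le1/2$, that is, $f\le1-2p$, then $e_k\le p^{k+1}s^22^{1-s}\le\frac94p\cdot p^k$.
- If $\theta>1/2$ and $y\ge\ell$, then $e_k\le p^kye^{-y}\le p\ell\cdot p^k$.
- If $\theta>1/2$ and $y<\ell$, then $f'<2p$. Lemma 3 gives $c_n\ge\rho^n$, so
$$c_n/\bar c_n\ge\rho^s\ge1-s(1-\rho)=1-yf'/p'\ge1-\epsilon_p.$$

In the first two cases we charge $e_k$ to the term $p^k$, and in the third to the term $i=k$ itself. No term of $\overline{\mathcal D}(d)$ is charged twice. For $p\le1/e$, all the fractions are at most $\epsilon_p$. This proves both error bounds.

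For the last claim, take $f=1-\sqrt p$, $k=1$ and $n=2$. Then $\theta^2=p$ and $\mathcal D_0(d)=p(1+f)\le2p$. By Lemma 4, as $R\to\infty$,
$$\mathcal D_0(d)-\mathcal D(d)\ge p'p(\rho-\hat c_2)\longrightarrow p'p(1-\rho)f=p\sqrt p\,(1-\sqrt p)^2.$$

(c) If $j=1$ or $j\ge R$, then $\bar c_j\le c_j/\gamma$. This covers all terms when $n\in\{1,R\}$. For $n<R$, Lemmas 2, 3, 5 and 6 give
$$\bar c_n\theta^n\le\rho\kappa^{R-1}\theta^n+Cn\theta_*^n\le e^{O(\sqrt n)}c_n\theta^n.$$
This bounds the first ratio.

Since $c_j$ is non-increasing, the second ratio is at least $\rho/c_n$. Lemma 5 with $z=1/r$ gives $c_n\le\rho\kappa^{R-1}+\Gamma(1/r)\kappa^n$, which is $O(\kappa^n)$ because $n\le R$. ∎

## IV. HARQ: Incremental Redundancy

Now let a packet have at most $M$ attempts. Given that the earlier attempts failed, attempt $m$ fails with probability $p_m$, independently across packets. The buffer remains unlimited, and a discarded packet counts as a violation.

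**Corollary 1.** *Suppose that $p_m\le p_1$ for all $m$, that $f,p_1>0$ and that $f+p_1<1$. Compute $\theta$ and $\bar c_j$ with $p=p_1$. Let $k=\min\{M,k_d\}$ and $j_i=n_d+(k_d-i)R$. Then the DVP of HARQ is at most*
$$\prod_{m=1}^kp_m+\sum_{i=1}^k(1-p_i)\Big(\prod_{m<i}p_m\Big)\,\bar c_{j_i}\theta^{j_i}.$$

*Proof.* Drive the ARQ and HARQ systems by the same arrivals and by i.i.d. uniform variables $\omega_j$ on $[0,1]$. Put $F_j=\mathbf 1\{\omega_j\le p_1\}$. In HARQ, an $m$-th attempt in slot $j-R$ fails when $\omega_j\le p_m$. The HARQ variables then satisfy $B^{\rm H}_j\le F_jU^{\rm H}_{j-R}$.

Induction from an empty start gives $X^{\rm H}_j\le X_j$ and $U^{\rm H}_j\le U_j$. So HARQ is stable, and the comparison passes to the steady state. It also holds after deleting the arrivals from slot $0$ onwards. After that deletion, $W_0$ is the index of the first idle slot from slot $0$ on. Hence $W^{\rm H}_0\le W_0$. Conditioning on the number of attempts as in (3) completes the proof. ∎

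We do not claim a matching lower bound for HARQ.

## V. Numerical Evaluation

The values below are rounded evaluations of the formulas, not simulations.

*Effect of the round-trip time.* Take $f=1/3$, as in [1], and $p=0.1$. Then $\kappa\approx0.617$. For $n\ge R$, Lemma 2 bounds the ratio $c_n/\rho$ of the true wait delay tail to the tail used in [1].

| $R$ | 2 | 4 | 8 | 16 |
|---|---|---|---|---|
| Lower bound $\gamma\kappa^{R-1}$ | 0.505 | 0.192 | 0.0278 | $5.85\times10^{-4}$ |
| Upper bound $\kappa^{R-1}$ | 0.617 | 0.235 | 0.0340 | $7.15\times10^{-4}$ |

For $R=2$, the equality in (7) shows that $b=\mathbb P^0(B_1=1)$ solves $b=p(f+f'b)$. This gives the exact value $c_2/\rho=\rho(1+f')/(1+\rho p)\approx0.595$, which lies between the two bounds. For $R=4$, Lemma 4 bounds the ratio by $0.459$ at $n=2$ and by $0.321$ at $n=3$. At this moderate load, the service term $p^{k_d}$ remains the larger part of the DVP.

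*Effect of a high load.* Take $f=0.9$, $p=0.01$, $k_d=1$ and $n_d=2$. The earlier bound is $\mathcal D_0(d)=0.01900$. As $R\to\infty$, Lemmas 3 and 4 place the DVP between $0.01818$ and $0.01819$.

## VI. Conclusion

For stable persistent ARQ with Bernoulli arrivals and independent errors, a longer round trip spreads retransmissions over time and makes long waits less likely than under immediate feedback. From one round trip onwards, the reduction is $\kappa^{R-1}$ to within a factor $(1+p)/(1-p)$. For shorter waits, (14) gives the exact exponential order. The resulting DVP bound improves that of [1] wherever the latter is not exact, and its relative error is uniformly $O(p\log(1/p))$ for small $p$. An exact closed form for general $R$, and two-sided bounds for HARQ, are not obtained here.
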